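\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\title{Privacy-Preserving Nonconvex Optimization at the $2/3$ Rate\\ without Lipschitz Losses or Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For losses that are $G$-Lipschitz and have $L$-Lipschitz gradients, the best efficient differentially private algorithms find a point with gradient norm $O(\tau^{2/3})$, where $\tau=\sqrt{d\log(1/\delta)}/(n\epsilon)$. We show that neither assumption is needed. The same rate holds whenever the gradients are bounded at the starting point and have a modulus of continuity $\omega$ with $\int_0^\infty\omega(s)s^{-3/2}ds<\infty$. Up to a logarithmic factor, it holds for $\frac12$-H\"older gradients. On this larger class we prove that the exponent $2/3$ is optimal among all private algorithms, with no restriction on their running time. More generally, we determine the minimax rate for every H\"older exponent in $[\frac12,1]$. Under the two classical assumptions, our algorithm attains the $O(\tau^{2/3})$ rate with fewer gradient evaluations than published methods. For constant $\epsilon$ and $d=n^c$, the saving is polynomial for every $c\in[0,2)$ other than $1/2$.
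\end{abstract}

\section{Introduction}

Models trained on personal records can leak those records, and differential privacy \cite{DMNS06} is the standard way to limit the leak. When the training loss is nonconvex, the usual goal of private empirical risk minimization (ERM) is a point with a small gradient. Wang, Jayaraman, Evans and Gu \cite{WJEG19} proposed the DP-SRM algorithm for this problem. Their main theorem gives the utility guarantee
\begin{equation}\label{eq:source}
\E\|\nabla F(\tilde\theta)\|=O\Big(\big(\sqrt{GLD}\,\tau\big)^{2/3}\Big),
\qquad \tau:=\frac{\sqrt{d\log(1/\delta)}}{n\epsilon},
\end{equation}
with $O(\tau^{-2})$ gradient evaluations. Here every loss is $G$-Lipschitz with an $L$-Lipschitz gradient, and $D$ bounds the initial suboptimality. We know of no efficient algorithm with a better utility under these assumptions.

The two assumptions exclude common losses. For example, $|y-\tanh(x^\top\theta)|^p$ need not have a Lipschitz gradient when $p<2$, and $|y-x^\top\theta|^{3/2}$ satisfies neither assumption. However, \eqref{eq:source} depends on $G$ and $L$ only through their product, and the product controls a weaker property:
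\begin{equation}\label{eq:interp}
\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le\min\{L\|\theta-\theta'\|,2G\}\le\sqrt{2GL\|\theta-\theta'\|}.
\end{equation}
In this paper we show that this $\frac12$-H\"older property suffices, up to a logarithm. Our algorithm, Differentially Private Multiscale Recursive Gradient (DP-MRG), estimates gradient differences at every dyadic length scale. Each scale has its own noise level and its own batch size.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Weaker assumptions.} We prove \eqref{eq:source} with $\sqrt{GL}$ replaced by $\cI(\omega)=\int_0^\infty\omega(s)s^{-3/2}ds$, where $\omega$ is any modulus of continuity of the gradients, plus a lower-order term for the initial gradient (Corollary~\ref{cor:integral}). The classical assumptions give $\cI(\omega)=4\sqrt{2GL}$. The integral is also finite for Lipschitz losses whose gradients have any H\"older exponent above $1/2$.
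\item \emph{Optimality among all algorithms.} For $\nu$-H\"older gradients, the minimax rate is $\Theta(\tau^{1/(1+\nu)})$ when $\nu\in(\frac12,1]$. When $\nu=\frac12$ it is $\tau^{2/3}$, up to a factor $\log^{2/3}(1/\tau)$ (Corollary~\ref{cor:minimax}). The lower bound holds in every dimension $d\gtrsim\log(1/\delta)$.
\item \emph{Lower gradient complexity.} Under the classical assumptions, DP-MRG uses $\tilde O(\min\{\tau^{-2},\sqrt n\,\tau^{-4/3}\}+n\sqrt\epsilon\,\tau^{-1/3})$ gradients (Corollary~\ref{cor:classical}). Table~\ref{tab} compares this with earlier bounds.
\end{itemize}
We do not improve the exponent $2/3$ for the smaller class in which $G$ and $L$ are both fixed, and our lower bound does not show that $2/3$ is optimal there.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The sample size is $n$ and the dimension is $d$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/e$. The map $\mathrm{clip}_B$ is the Euclidean projection onto the ball of radius $B$ about the origin. The notation $\tilde O$ hides logarithmic factors.

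\section{Related Work}

Zhang et al.\ \cite{ZZMW17} and Wang, Ye and Xu \cite{WYX17} obtained gradient norm $\tilde O(\tau^{1/2})$ with noisy gradient methods. Variance reduction raises the exponent to $2/3$, as shown by Wang et al.\ \cite{WJEG19}, Arora et al.\ \cite{ABGGMU23}, Tran and Cutkosky \cite{TC22}, and Murata and Suzuki \cite{MS23}. Recent extensions, for instance to minimax problems \cite{XTDFW26}, have the same exponent. Lowy, Ullman and Wright \cite{LUW24} reach $\tilde O(d^{1/6}\tau)$ in exponential time when a near-minimizer lies in a known bounded set.

Arora et al.\ \cite{ABGGMU23} also proved the lower bound $\Omega(G\tau)$ by a reduction from mean estimation, and noted that it matches \eqref{eq:source} when $L$ is very small. Our lower bound uses their idea. We move the dependence on the data far from the starting point, to a region where the modulus allows large gradients.

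\begin{table}[t]
\centering\small
\caption{$(\epsilon,\delta)$-DP algorithms for nonconvex ERM. Utility is $\E\|\nabla F(\tilde\theta)\|$. Regularity constants and logarithmic factors are omitted. ``Classical'' means Lipschitz losses with Lipschitz gradients. The range of $d$ for DP-SRM is explained in Remark~\ref{rem:compare}.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm & Assumptions & Utility & Gradient complexity\\
\midrule
DP-GD \cite{WYX17} & classical & $\tau^{1/2}$ & $n\tau^{-1}$\\
DP-SRM \cite{WJEG19} & classical, $d\lesssim\sqrt{n\epsilon}$ & $\tau^{2/3}$ & $\tau^{-2}$\\
Momentum \cite{TC22} & classical & $\tau^{2/3}$ & $n\tau^{-4/3}$\\
SpiderBoost \cite{ABGGMU23} & classical & $\tau^{2/3}$ & $\tau^{-2}+n\tau^{-2/3}$\\
Warm start \cite{LUW24} & classical, bounded set & $d^{1/6}\tau$ & exponential time\\
\midrule
DP-MRG & classical & $\tau^{2/3}$ & $\min\{\tau^{-2},\sqrt n\tau^{-4/3}\}+n\sqrt\epsilon\,\tau^{-1/3}$\\
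DP-MRG & $\frac12$-H\"older gradients & $\tau^{2/3}$ (optimal) & $\tau^{-2}+n\tau^{-1}$\\
DP-MRG & $\nu$-H\"older, $\nu>\frac12$ & $\tau^{1/(1+\nu)}$ (optimal) & $\tau^{-2}+n\tau^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

Wang, Lei, Ying and Zhang \cite{WLYZ22} studied private \emph{convex} optimization with H\"older gradients. There the exponent $1/2$ appears as a threshold for linear running time. For nonconvex losses that are only Lipschitz, the known guarantees concern the weaker notion of Goldstein stationarity \cite{ZTC24,KLT25}.

The components of our algorithm are known. Recursive gradient estimators with normalized steps come from SPIDER \cite{FLLZ18}, and nested reference points with separate batch sizes come from \cite{ZXG18}. Dyadic decompositions are standard in private counting \cite{DNPR10,CSS11}. They were applied to gradient differences by Asi et al.\ \cite{AFKT21} and, for population stationarity, by Arora et al.\ \cite[Algorithm~2]{ABGGMU23}, whose method is the closest to ours. Our contribution is the allocation of noise and samples across scales for a general modulus, and the rates that follow from it.

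\section{Preliminaries}

A dataset $S=(z_1,\dots,z_n)$ and a differentiable loss $f$ define $f_i(\theta)=f(\theta;z_i)$ and the empirical risk
\[
F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad\theta\in\R^d .
\]
We are given a starting point $\theta^0$ and a number $D>0$ with $F(\theta^0)-\inf F\le D$. Neither depends on $S$.

\begin{definition}
A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. For $G_0>0$, the loss is \emph{$(G_0,\omega)$-regular} if, for all $z,\theta,\theta'$,
\[
\|\nabla f(\theta^0;z)\|\le G_0,\qquad\|\nabla f(\theta;z)-\nabla f(\theta';z)\|\le\omega(\|\theta-\theta'\|).
\]
If $\omega(s)=Hs^\nu$, we say that the gradients are \emph{$\nu$-H\"older}.
\end{definition}

The bound $G_0$ is imposed at a single point. The classical assumptions imply regularity with $G_0=G$ and $\omega(s)=\min\{Ls,2G\}$.

\begin{definition}[\cite{DMNS06,Mir17}]
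A mechanism $\cM$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\cM(S)\in O]\le e^\epsilon\Pr[\cM(S')\in O]+\delta$ for all events $O$ and all $S,S'$ that differ in one record. It is \emph{$(\alpha,\rho)$-RDP} if, for all such pairs, the R\'enyi divergence of order $\alpha$ between $\cM(S)$ and $\cM(S')$ is at most $\rho$.
\end{definition}

\begin{lemma}[\cite{Mir17}]\label{lem:rdp}
Adding $N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/(2\sigma^2))$-RDP for every $\alpha>1$. At a fixed order, RDP parameters add under adaptive composition. An $(\alpha,\rho)$-RDP mechanism is $(\rho+\log(1/\delta)/(\alpha-1),\delta)$-DP.
\end{lemma}

\begin{lemma}[Amplification by subsampling \cite{BDRS18}]\label{lem:sub}
Let $\cM$ act on $b$ records and be $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$. Suppose that $\rho\le0.1$ and $q=b/n\le0.1$. Then running $\cM$ on a uniformly random $b$-subset of $n$ records is $(\alpha,13q^2\alpha\rho)$-RDP for $1<\alpha<\log(1/q)/(4\rho)$.
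\end{lemma}

The statement in \cite{BDRS18} also requires $\log(1/q)\ge3\rho(2+\log_2(1/\rho))$. This holds automatically when $q,\rho\le0.1$.

\section{Algorithm}

The algorithm takes a target accuracy $\zeta$ and a step length $r$. Put
\[
T=\lceil D/(\zeta r)\rceil,\qquad R=Tr,\qquad J=\lceil\log_2T\rceil .
\]
For $1\le t<T$, the \emph{level} $j(t)\in\{0,\dots,J-1\}$ is the largest $j$ such that $2^j$ divides $t$. The \emph{parent} of $t$ is $t^-=t-2^{j(t)}$. Time $0$ has a level of its own, denoted $\star$. For each level we define a norm bound $B_j$ and a count $m_j$:
\[
B_\star=G_0,\quad m_\star=1,\qquad\qquad B_j=\omega(2^jr),\quad m_j=T/2^j\quad(0\le j<J).
\]
Sums over $j$ without limits run over all $J+1$ levels. Let
\begin{equation}\label{eq:AM}
A=\sum_jB_j\sqrt{m_j},\qquad M=\sum_jB_jm_j,\qquad w_j=\frac{B_j\sqrt{m_j}}{2A}+\frac1{2(J+1)} .
\end{equation}
The weights $w_j$ sum to one. With $\alpha=1+2\log(1/\delta)/\epsilon$, the noise levels and batch sizes are
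\begin{equation}\label{eq:params}
\sigma_j^2=\frac{w_j\zeta^2}{d},\qquad
\hat b_j=\bigg\lceil\frac{B_j^2}{w_j\zeta^2}+\frac{5\sqrt\alpha B_j}{\sigma_j}\bigg\rceil,\qquad
b_j=\begin{cases}\hat b_j&\text{if }\hat b_j\le n/10,\\ n&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{Differentially Private Multiscale Recursive Gradient (DP-MRG)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta^0,D,G_0,\omega$, accuracy $\zeta$, step length $r$, privacy parameters $\epsilon,\delta$
\FOR{$t=0,1,\dots,T-1$}
\STATE Let $j=j(t)$. Draw a uniform $b_j$-subset $\cB_t$ of $\{1,\dots,n\}$ and $u^t\sim N(0,\sigma_j^2I)$.
\IF{$t=0$}
\STATE $v^0=b_j^{-1}\sum_{i\in\cB_0}\mathrm{clip}_{B_j}\big(\nabla f_i(\theta^0)\big)+u^0$
\ELSE
\STATE $v^t=v^{t^-}+b_j^{-1}\sum_{i\in\cB_t}\mathrm{clip}_{B_j}\big(\nabla f_i(\theta^t)-\nabla f_i(\theta^{t^-})\big)+u^t$
\ENDIF
\STATE $\theta^{t+1}=\theta^t-r\,v^t/\|v^t\|$
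\ENDFOR
\ENSURE $\tilde\theta$, drawn uniformly from $\theta^0,\dots,\theta^{T-1}$
\end{algorithmic}
\end{algorithm}

Because of the Gaussian noise, $v^t\ne0$ almost surely. Every step has length $r$, so a difference at level $j$ compares two points at distance at most $2^jr$. Fine levels are used often and have small sensitivity, while coarse levels are used rarely and have large sensitivity. The weight $w_j$ is the share of the squared error given to level $j$. The first term of $\hat b_j$ controls the sampling error, and the second lets us apply Lemma~\ref{lem:sub}.

\section{Main Theoretical Results}

We begin with the privacy guarantee. Because of the clipping, it needs no assumption on the loss.

\begin{theorem}[Privacy]\label{thm:dp}
If $18A\tau\le\zeta$, then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP, even when all iterates are released.
\end{theorem}

\begin{theorem}[Utility and gradient complexity]\label{thm:utility}
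Let the loss be $(G_0,\omega)$-regular, and let $\omega(r)\le\zeta$. Then $\E\|\nabla F(\tilde\theta)\|\le5\zeta$. If also $18A\tau\le\zeta$, the number of gradient evaluations is
\begin{equation}\label{eq:cost}
O\bigg(T+\min\Big\{\frac1{\tau^2},\ \sqrt{n(J+1)}\,\frac M\zeta\Big\}+n\tau\sqrt{\epsilon(J+1)}\,\frac M\zeta\bigg).
\end{equation}
\end{theorem}

Solving the condition $18A\tau\le\zeta$ for $\zeta$ gives our extension of \eqref{eq:source}.

\begin{corollary}[The $2/3$ rate]\label{cor:integral}
Let the loss be $(G_0,\omega)$-regular with $\cI(\omega)=\int_0^\infty\omega(s)s^{-3/2}ds<\infty$. For suitable $\zeta$ and $r$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and
\[
\E\|\nabla F(\tilde\theta)\|=O\Big(\big(\cI(\omega)\sqrt D\,\tau\big)^{2/3}+G_0\tau\Big).
\]
\end{corollary}

\begin{remark}
The integral is finite if, for some $\gamma>0$, we have $\omega(s)=O(s^{1/2+\gamma})$ near zero and $\omega(s)=O(s^{1/2-\gamma})$ near infinity. Both classical assumptions can therefore be relaxed at once, with no logarithmic loss. For example, the corollary covers $|y-\tanh(x^\top\theta)|^p$ with bounded data and any $p>3/2$.
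\end{remark}

\begin{corollary}[Classical assumptions]\label{cor:classical}
Let every loss be $G$-Lipschitz with an $L$-Lipschitz gradient. For suitable $\zeta$ and $r$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and $\E\|\nabla F(\tilde\theta)\|=O((\sqrt{GLD}\,\tau)^{2/3}+G\tau)$. For constant $G,L,D$ and $\tau\le1$, its gradient complexity is
\[
\tilde O\Big(\min\big\{\tau^{-2},\ \sqrt n\,\tau^{-4/3}\big\}+n\sqrt\epsilon\,\tau^{-1/3}\Big).
\]
\end{corollary}

\begin{remark}[Comparison with earlier methods]\label{rem:compare}
The main theorem of \cite{WJEG19} assumes that the squared noise multiplier, called $\sigma'^2$ there, is at least $0.7$. For constant $G,L,D$, that theorem uses batches of size $\Theta(\tau^{-2/3})$ and $\Theta(\tau^{-4/3})$ iterations, which gives $\sigma'^2=\Theta(\tau^{-2/3}/d)$. Its bound $O(\tau^{-2})$ therefore applies when $d=O(\sqrt{n\epsilon})$. For constant $\epsilon$ and up to logarithms, the gradient complexities at utility $O(\tau^{2/3})$ are as follows.
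\begin{center}
\begin{tabular}{lccc}
\toprule
& $d\le n^{1/2}$ & $n^{1/2}\le d\le n^{4/5}$ & $n^{4/5}\le d\le n^2$\\
\midrule
Best of \cite{WJEG19,ABGGMU23,TC22} & $n^2/d$ & $n^{5/3}/d^{1/3}$ & $n^{5/3}/d^{1/3}$\\
DP-MRG & $n^{11/6}/d^{2/3}$ & $n^2/d$ & $n^{4/3}/d^{1/6}$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

We turn to optimality. The next bound applies to every private algorithm. The algorithm may know the loss, use unlimited time, and hide everything except its output.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,c_1>0$ with the following property. Let $\omega$ be a concave modulus, let $G_0,D,\bar R>0$, and suppose that $\tau\le1$ and $e^{-c_1d}\le\delta\le n^{-2}$. Then there is a $(G_0,\omega)$-regular loss such that every $(\epsilon,\delta)$-DP algorithm satisfies
\[
\E\|\nabla F(\tilde\theta)\|\ge c\min\{G_0,\ D/\bar R,\ \tau\,\omega(\bar R)\}
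\]
on some dataset for which $F(\theta^0)-\inf F\le D$ and $F$ is convex.
\end{theorem}

For a concave modulus $\omega$, let $\zeta_*$ be the unique positive solution of
\[
\zeta_*=\tau\,\omega(D/\zeta_*).
\]
When $\omega(s)=Hs^\nu$, this is $\zeta_*=(HD^\nu\tau)^{1/(1+\nu)}$.

\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $\omega$ be a concave modulus such that $\omega(s)/s^\nu$ is nondecreasing for some $\nu\in[\frac12,1]$. Let $\tau\le1/2$, and put
\[
\kappa=\min\big\{(1-2^{1/2-\nu})^{-1},\ 4\log_2(1/\tau)\big\},
\]
where the first entry is infinite for $\nu=\frac12$.
\begin{enumerate}
\item[(a)] For suitable $\zeta$ and $r$, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and uses $\tilde O(\tau^{-2}+n\tau^{-1})$ gradients. For every $(G_0,\omega)$-regular loss, it satisfies $\E\|\nabla F(\tilde\theta)\|=O(\kappa^{2/3}\zeta_*+G_0\tau)$.
\item[(b)] Suppose also that $e^{-c_1d}\le\delta\le n^{-2}$ and $\zeta_*\le G_0\le\zeta_*/\tau$. Then the minimax value of $\E\|\nabla F(\tilde\theta)\|$ on this class, over all $(\epsilon,\delta)$-DP algorithms, is $\Omega(\zeta_*)$ and $O(\kappa^{2/3}\zeta_*)$.
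\end{enumerate}
\end{corollary}

\begin{remark}
For H\"older gradients with fixed $G_0,H,D$, the condition on $G_0$ in (b) holds once $\tau$ is small. For fixed $\nu>\frac12$, the two bounds match up to constants. By \eqref{eq:interp}, the class with $\nu=\frac12$, $H=\sqrt{2GL}$ and $G_0=G$ contains every loss covered by \cite{WJEG19}. For that class $\zeta_*=(\sqrt{2GLD}\,\tau)^{2/3}$. So, up to a factor $\log^{2/3}(1/\tau)$, the bound \eqref{eq:source} extends to the larger class and is its minimax rate. Since the hard instances are convex, nonconvexity costs at most this logarithmic factor.
\end{remark}

\section{Proof Outline of the Main Results}

This section explains the calculations. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Privacy Guarantee}
After amplification, one query at level $j$ costs $O(\alpha B_j^2/(n^2\sigma_j^2))$ in RDP, whatever its batch size. Level $j$ is queried at most $m_j$ times, so the total cost is proportional to $\sum_jm_jB_j^2/w_j$. Among weights that sum to one, this is minimized by $w_j\propto B_j\sqrt{m_j}$, and the minimum is $A^2$. We average these weights with the uniform ones. That loses at most a factor of two. It also prevents any $\sigma_j$ from being very small, which would force a large batch in \eqref{eq:params}.

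\subsection{Utility Guarantee}
The error of $v^t$ is a sum of martingale differences, at most one from each level, so its second moment is $O(\zeta^2)$. Normalized descent with this error finds a gradient of norm $O(\zeta)$ along a path of length $R\approx D/\zeta$. Writing $r_j=2^jr$, we have
\begin{equation}\label{eq:A}
A=G_0+\sqrt R\sum_{j=0}^{J-1}\frac{\omega(r_j)}{\sqrt{r_j}} .
\end{equation}
Thus the loss matters only through the ratios $\omega(s)/\sqrt s$. When their sum is bounded, the privacy condition reads $\tau\sqrt{D/\zeta}\lesssim\zeta$, which gives the exponent $2/3$.

Under the classical assumptions, the single scale $s\approx G/L$ dominates the sum. This explains why methods with one restart period or one momentum parameter suffice there. For $\frac12$-H\"older gradients, all scales contribute equally.

\subsection{Lower Bound}
At distance $\bar R$ from $\theta^0$, the gradients of different records can differ by about $\omega(\bar R)$, even if they agree at $\theta^0$. We place a convex well at that distance and let each record tilt it. A near-stationary point then estimates the mean of vectors of norm about $\omega(\bar R)$, and privacy forces an error of about $\tau\omega(\bar R)$. If $\omega(s)/\sqrt s$ is nondecreasing, the coarsest scale also gives the largest term in \eqref{eq:A}, so the two bounds meet.

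\section{Conclusions}

The $2/3$ rate for private nonconvex ERM requires neither Lipschitz losses nor Lipschitz gradients. Up to a logarithm, it holds for $\frac12$-H\"older gradients and is minimax optimal for them. The same algorithm lowers the gradient complexity under the classical assumptions. We leave open whether the logarithm at $\nu=\frac12$ is necessary. We also leave open the minimax rate when $\omega(s)/\sqrt s$ is not monotone, which includes the class with fixed $G$ and $L$. Our results are theoretical, and we have not evaluated DP-MRG experimentally.

\appendix
\section{Proof of Main Results}\label{app:proofs}

We use two consequences of \eqref{eq:AM} repeatedly:
\begin{equation}\label{eq:w}
\sum_j\frac{m_jB_j^2}{w_j}\le2A\sum_jB_j\sqrt{m_j}=2A^2,\qquad\frac1{w_j}\le2(J+1).
\end{equation}
Also, at most $m_j$ of the times $0,\dots,T-1$ have level $j$.

\subsection{Proof of Theorem~\ref{thm:dp}}
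Fix a time $t$ of level $j$, and condition on $v^0,\dots,v^{t-1}$. This fixes $\theta^0,\dots,\theta^t$. Up to a known shift, $v^t$ is an average of $b_j$ vectors of norm at most $B_j$, each depending on one record, plus Gaussian noise. By Lemma~\ref{lem:rdp}, as a function of the batch it is $(\alpha',\alpha'\rho_j)$-RDP for every $\alpha'>1$, where
\[
\rho_j=\frac{2B_j^2}{b_j^2\sigma_j^2}.
\]

If $b_j=n$, the cost at order $\alpha$ is $2\alpha B_j^2/(n^2\sigma_j^2)$. Otherwise $q=b_j/n\le0.1$, and \eqref{eq:params} gives $\rho_j\le2/(25\alpha)\le0.1$. Hence $\log(1/q)/(4\rho_j)\ge(25/8)\alpha\log10>\alpha$, and Lemma~\ref{lem:sub} bounds the cost by
\[
13q^2\alpha\rho_j=\frac{26\alpha B_j^2}{n^2\sigma_j^2}.
\]
This last bound covers both cases.

We now compose over all $t$. Using $\sigma_j^2=w_j\zeta^2/d$, then \eqref{eq:w}, and then $\alpha\le3\log(1/\delta)/\epsilon$, the total cost is at most
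\[
\frac{26\alpha d}{n^2\zeta^2}\sum_j\frac{m_jB_j^2}{w_j}
\le\frac{52\alpha dA^2}{n^2\zeta^2}
\le156\,\epsilon\,\frac{A^2\tau^2}{\zeta^2}
\le\frac{156}{324}\,\epsilon<\frac\epsilon2 .
\]
Since $\log(1/\delta)/(\alpha-1)=\epsilon/2$, Lemma~\ref{lem:rdp} shows that $(v^0,\dots,v^{T-1})$ is $(\epsilon,\delta)$-DP. The iterates and the output are obtained from it by post-processing. \qed

\subsection{Proof of Theorem~\ref{thm:utility}}

\paragraph{Estimation error.} For $t\ge1$ we have $\|\theta^t-\theta^{t^-}\|\le2^{j(t)}r$. By regularity, clipping therefore never changes a vector. Define
\[
\xi^0=v^0-\nabla F(\theta^0),\qquad
\xi^t=v^t-v^{t^-}-\big(\nabla F(\theta^t)-\nabla F(\theta^{t^-})\big)\quad(t\ge1).
\]
Given all randomness before time $t$, the vector $\xi^t$ has mean zero. Let $j=j(t)$. The Gaussian noise contributes $d\sigma_j^2=w_j\zeta^2$ to its second moment. The sampling error is zero if $b_j=n$. Otherwise, by Lemma~\ref{lem:var} and \eqref{eq:params}, it contributes at most $B_j^2/b_j\le w_j\zeta^2$. Hence $\E\|\xi^t\|^2\le2w_{j(t)}\zeta^2$.

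Let $e^t=v^t-\nabla F(\theta^t)$. Then $e^t$ is the sum of $\xi^s$ over the deterministic chain $s=t,\,t^-,\,(t^-)^-,\dots,0$. Passing to the parent deletes the lowest nonzero binary digit, so the times in this chain have distinct levels. Martingale differences are orthogonal in $L^2$, and therefore
\begin{equation}\label{eq:err}
\E\|e^t\|^2\le2\zeta^2\sum_jw_j=2\zeta^2 .
\end{equation}

\paragraph{Descent.} The gradient of $F$ has modulus $\omega$. Integrating along one step gives
\[
F(\theta^{t+1})\le F(\theta^t)-r\big\langle\nabla F(\theta^t),\,v^t/\|v^t\|\big\rangle+r\,\omega(r).
\]
The inner product is at least $\|v^t\|-\|e^t\|\ge\|\nabla F(\theta^t)\|-2\|e^t\|$. We sum over $t$, divide by $Tr$ and take expectations. By \eqref{eq:err} and $Tr\ge D/\zeta$,
\[
\E\|\nabla F(\tilde\theta)\|\le\frac D{Tr}+\omega(r)+2\sqrt2\,\zeta\le5\zeta .
\]

\paragraph{Gradient complexity.} The algorithm evaluates at most $2\sum_jm_jb_j$ gradients. Put $x_j=B_j^2/(w_j\zeta^2)$ and $y_j=5\sqrt\alpha B_j/\sigma_j$. By \eqref{eq:params},
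\[
b_j\le10\min\{n,\hat b_j\}\le10\big(1+\min\{n,x_j\}+y_j\big).
\]
We bound the three resulting sums. First, $\sum_jm_j\le2T+1$. Second, \eqref{eq:w} and $\min\{n,x\}\le\sqrt{nx}$ give the two bounds
\[
\sum_jm_j\min\{n,x_j\}\le\frac{2A^2}{\zeta^2}\le\frac1{\tau^2},\qquad
\sum_jm_j\min\{n,x_j\}\le\sqrt{2n(J+1)}\,\frac M\zeta .
\]
Third, $\alpha d\le3\epsilon n^2\tau^2$, so \eqref{eq:w} gives $\sum_jm_jy_j\le5n\tau\sqrt{6\epsilon(J+1)}\,M/\zeta$. Together these prove \eqref{eq:cost}. \qed

\subsection{Proof of Corollary~\ref{cor:integral}}
Write $\cI=\cI(\omega)$ and choose
\begin{equation}\label{eq:zeta}
\zeta=\max\big\{36G_0\tau,\ (108\,\cI\sqrt D\,\tau)^{2/3}\big\}.
\end{equation}
Since $\cI$ is finite, $\omega(s)\to0$ as $s\to0$. So we can pick $r\le D/\zeta$ with $\omega(r)\le\zeta$. Then $R\le D/\zeta+r\le2D/\zeta$. By monotonicity,
\[
\int_{r_j}^{2r_j}\omega(s)s^{-3/2}ds\ge(2-\sqrt2)\frac{\omega(r_j)}{\sqrt{r_j}}\ge\frac{\omega(r_j)}{2\sqrt{r_j}} .
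\]
Summing over $j$ in \eqref{eq:A} gives $A\le G_0+2\cI\sqrt R\le G_0+3\cI\sqrt{D/\zeta}$. Hence
\[
18A\tau\le18G_0\tau+54\,\cI\tau\sqrt{D/\zeta}\le\zeta/2+\zeta/2 .
\]
Theorems~\ref{thm:dp} and~\ref{thm:utility} complete the proof. \qed

\subsection{Proof of Corollary~\ref{cor:classical}}
Take $G_0=G$ and $\omega(s)=\min\{Ls,2G\}$. Splitting the integral at $s_0=2G/L$ gives
\[
\cI(\omega)=2L\sqrt{s_0}+4G/\sqrt{s_0}=4\sqrt{2GL}.
\]
Choose $\zeta$ by \eqref{eq:zeta} and $r=\min\{\zeta/L,D/\zeta\}$. Privacy and utility follow from the proof of Corollary~\ref{cor:integral}.

We have $T\le2+LD/\zeta^2$. For $0\le j<J$ we have $m_jB_j\le LR\le2LD/\zeta$, so $M\le G+2JLD/\zeta$. For constant $G,L,D$ and $\tau\le1$, it follows that
\[
\zeta=\Theta(\tau^{2/3}),\qquad T=O(\tau^{-4/3}),\qquad M/\zeta=\tilde O(\tau^{-4/3}).
\]
Substituting these into \eqref{eq:cost} gives the stated complexity. \qed

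\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Two auxiliary functions.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $y,z\in\R^d$, let
\[
g_z(y)=\chi(\|y\|)\langle z,y\rangle,\qquad
h(y)=\begin{cases}\|y\|^2/2&\text{if }\|y\|\le2,\\ 2\|y\|-2&\text{otherwise.}\end{cases}
\]
The gradient of $y\mapsto\chi(\|y\|)$ has norm at most $\sup|\chi'|$, and its Hessian has norm at most $\sup|\chi'|+\sup|\chi''|$. On the support of $g_z$ we have $|\langle z,y\rangle|\le2\|z\|$. So there is an absolute constant $K\ge1$, independent of $d$, such that
\[
\|\nabla g_z(y)\|\le K\quad\text{and}\quad\|\nabla^2g_z(y)\|\le K\qquad\text{for all $y$ and all }\|z\|\le1 .
\]
The function $h$ is convex. Its gradient is $\mathrm{clip}_2(y)$, which is $1$-Lipschitz and has norm at most $2$.

\paragraph{The loss.} Let $c_0,c_1,m$ be as in Lemma~\ref{lem:mean}. Since $\tau\le1$ and $m\ge1$, we have $c_0\tau/2\le m/n\le1$. In particular, $\delta\le m^{-2}$. Set
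\[
\mu=\min\Big\{\frac{G_0}{4K},\ \frac D{6K\bar R},\ \frac{m\,\omega(\bar R)}{10Kn}\Big\},\qquad
y(\theta)=\frac{\theta-\theta^0}{\bar R}+(2,0,\dots,0).
\]
For $\|z\|\le1$, define
\[
f(\theta;z)=\mu\bar R\Big(2K\,h(y(\theta))+\frac nm\,g_z(y(\theta))\Big).
\]

\paragraph{Regularity.} At $\theta^0$ we have $\|y\|=2$, where $g_z$ and its gradient vanish. Thus $\|\nabla f(\theta^0;z)\|=4K\mu\le G_0$. On all of $\R^d$, the gradient $\nabla f(\cdot\,;z)$ has norm at most $5K\mu n/m$ and Lipschitz constant at most $3K\mu n/(m\bar R)$. Between two points at distance $s$, it therefore changes by at most
\[
\frac{10K\mu n}m\min\{s/\bar R,1\}\le\omega(\bar R)\min\{s/\bar R,1\}\le\omega(s).
\]
The last step uses that $\omega$ is concave and nondecreasing with $\omega(0)=0$. So the loss is $(G_0,\omega)$-regular.

\paragraph{The datasets.} Given $z_1,\dots,z_m\in\{\pm d^{-1/2}\}^d$ with mean $\bar z$, append $n-m$ zero records. Since $g_z$ is linear in $z$,
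\[
F(\theta)=\mu\bar R\big(2K\,h(y(\theta))+g_{\bar z}(y(\theta))\big).
\]
We have $F(\theta^0)=4K\mu\bar R$ and $F\ge-2\mu\bar R$. Hence $F(\theta^0)-\inf F\le6K\mu\bar R\le D$.

On $\|y\|<2$, the Hessian of $2Kh+g_{\bar z}$ is at least $KI$. On $\|y\|>2$, this function equals $2Kh$, whose Hessian is positive semidefinite. The function is continuously differentiable, and a line meets the sphere $\|y\|=2$ in at most two points. So its derivative along every line is nondecreasing, and $F$ is convex.

\paragraph{Reduction to mean estimation.} Run any $(\epsilon,\delta)$-DP algorithm on the padded dataset, and let $\tilde y=y(\tilde\theta)$. Define $\hat z=-2K\tilde y$ if $\|\tilde y\|\le1$, and $\hat z=0$ otherwise. This estimator is $(\epsilon,\delta)$-DP in $z_1,\dots,z_m$. There are two cases.
\begin{itemize}
\item If $\|\tilde y\|\le1$, then $\nabla F(\tilde\theta)=\mu(2K\tilde y+\bar z)=\mu(\bar z-\hat z)$.
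\item If $\|\tilde y\|>1$, then $\|\nabla h(\tilde y)\|\ge1$, so $\|\nabla F(\tilde\theta)\|\ge\mu(2K-K)\ge\mu\ge\mu\|\bar z-\hat z\|$.
\end{itemize}
In both cases $\|\nabla F(\tilde\theta)\|\ge\mu\|\hat z-\bar z\|$. By Lemma~\ref{lem:mean}, some dataset has $\E\|\nabla F(\tilde\theta)\|\ge\mu/10$. Since $m/n\ge c_0\tau/2$, this is the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
The function $s\mapsto s\,\omega(s)$ is continuous and increases strictly from $0$ to $\infty$. So $\tau R_*\omega(R_*)=D$ has a unique solution $R_*$, and $\zeta_*=D/R_*=\tau\omega(R_*)$. Since $\nu\ge\frac12$, the ratio $\omega(s)/\sqrt s$ is nondecreasing. Thus
\begin{equation}\label{eq:sqrt}
\omega(s)\le\omega(R_*)\sqrt{s/R_*}\qquad\text{for }s\le R_* .
\end{equation}

(a) Put
\[
\lambda=(51\kappa)^{2/3},\qquad\zeta=\max\{36G_0\tau,\ \lambda\zeta_*\},\qquad r=\min\{\tau^2R_*,\ D/\zeta\}.
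\]
Note that $\lambda\ge2$. By \eqref{eq:sqrt}, $\omega(r)\le\zeta_*\le\zeta$. Also $T\le\lceil\tau^{-2}\rceil$, so $J\le4\log_2(1/\tau)$.

For $0\le j<J$ we have $r_j\le2^{j-J+1}R\le R$. Since $\omega(s)/s^\nu$ is nondecreasing,
\[
\omega(r_j)\sqrt{R/r_j}\le\omega(R)\,(r_j/R)^{\nu-1/2}.
\]
The sum of the factors $(r_j/R)^{\nu-1/2}$ is at most $J$. For $\nu>\frac12$ it is also at most $(1-2^{1/2-\nu})^{-1}$. Therefore \eqref{eq:A} gives $A\le G_0+\kappa\,\omega(R)$.

Moreover, $R\le2D/\zeta\le2R_*/\lambda\le R_*$. By \eqref{eq:sqrt},
\[
18A\tau\le\frac\zeta2+18\kappa\sqrt{2/\lambda}\,\zeta_*\le\frac\zeta2+\frac{\lambda\zeta_*}2\le\zeta,
\]
where the middle step uses $\lambda^{3/2}=51\kappa\ge36\sqrt2\,\kappa$. Privacy and utility now follow from Theorems~\ref{thm:dp} and~\ref{thm:utility}.

For the complexity, $m_j\le T$ gives $M\le\sqrt TA$. Hence $M/\zeta=O(\tau^{-2})$, and \eqref{eq:cost} is $\tilde O(\tau^{-2}+n\tau^{-1})$.

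(b) The upper bound follows from (a) and $G_0\tau\le\zeta_*$. For the lower bound, apply Theorem~\ref{thm:lower} with $\bar R=R_*$. It gives $c\min\{G_0,\zeta_*\}=c\zeta_*$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:var}
Let $a_1,\dots,a_n\in\R^d$ have norm at most $B$ and mean $\bar a$, and let $\cB$ be a uniform $b$-subset with $1\le b<n$. Then $\E\|b^{-1}\sum_{i\in\cB}a_i-\bar a\|^2\le B^2/b$.
\end{lemma}
\begin{proof}
Let $V=n^{-1}\sum_i\|a_i-\bar a\|^2\le B^2$. The centered vectors sum to zero, so two distinct sampled centered vectors have expected inner product $-V/(n-1)\le0$. Expanding the square gives the bound $V/b$.
\end{proof}

\begin{lemma}[Steinke and Ullman \cite{SU16}]\label{lem:mean}
There are absolute constants $c_0,c_1\in(0,1]$ with the following property. Let $\epsilon\le1$ and $1\le\log(1/\delta)\le c_1d$, and put $m=\lfloor c_0\sqrt{d\log(1/\delta)}/\epsilon\rfloor$. Then $m\ge1$. If $\delta\le m^{-2}$, then for every $(\epsilon,\delta)$-DP estimator $\hat z$ there are $z_1,\dots,z_m\in\{\pm d^{-1/2}\}^d$ with
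\[
\E\Big\|\hat z-\frac1m\sum_{i=1}^mz_i\Big\|\ge\frac1{10}.
\]
\end{lemma}

This is their lower bound for one-way marginals at accuracy $1/10$, converted from $\ell_1$ to $\ell_2$ error by the Cauchy--Schwarz inequality. Taking $c_1$ small relative to $c_0$ ensures both $m\ge1$ and their condition $\delta\ge2^{-\Omega(m)}$.

\end{document}
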